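\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\tr{\operatorname{tr}}
\def\conv{\operatorname{conv}}
\def\loss{\mathrm{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Between Adaptivity and Uniform Convergence:\\ The Minimax Risk of an Arbitrary Gaussian Query Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator who answers adaptively chosen queries tries to be accurate while keeping the analyst from finding a query that overfits. Wang, Lei and Fienberg showed that for a sufficiently rich class of Gaussian queries, $k$ rounds inflate the squared error by $\sqrt k$. They asked what happens for other classes, and in particular when $k$ exceeds the dimension $d$. We answer this for every class $\cT\subset\R^d$ of Gaussian queries with known covariance and every $k\gtrsim d\log d$. Up to powers of $\log d$, the minimax risk, counting both error and overfitting, is
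\[\inf_{\Sigma\succ0}\ w_k(\Sigma^{1/2}\cT)\,w(\Sigma^{-1/2}\cT),\]
where $w$ is the Gaussian width and $w_k$ is the largest width of $k$ points. The lower bound holds for all curators. For classes with enough symmetries, the formula is the geometric mean of the non-adaptive risk and the uniform convergence risk. For the Euclidean ball we find the exact order, $\min\{\sqrt{d\log(2k/d)},d\}$. This is the behavior that Wang, Lei and Fienberg conjectured. We also show that it requires noise that depends on the current query: without such noise the order is $\min\{\sqrt k,d\}$.
\end{abstract}

\section{Introduction}
A data set is rarely analyzed only once. Each result suggests the next question, and after enough questions an analyst may arrive at a statistic that describes the sample much better than the population. The usual defense is to perturb the answers, so that they reveal too little for such a statistic to be found \citep{DFH,BNS,RZ}.

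\citet{WLF} cast this as a minimax problem for jointly Gaussian queries. For a family of noise-adding curators, and a query class containing a particular configuration of about $2^k$ queries, they showed that the risk is $\sqrt k$ times that of one query. Actual classes, such as sparse contrasts or the unit ball of a kernel space, need not contain this configuration. No class of dimension $d$ contains it when $k>d+1$. At the other extreme, uniform convergence gives a bound that ignores $k$. The authors left open the range in between. For linear queries in $\R^d$ they conjectured that the risk grows more slowly than $\sqrt k$ once $k>d$, and reaches the uniform convergence bound when $k$ is exponential in $d$.

This paper determines the risk in that range. Specifically,
\begin{itemize}
\item for linear queries we find its exact order for all $k\ge d$, and settle the conjecture;
\item for an arbitrary class we give a curator whose risk is bounded by a product $\Lambda_k$ of two Gaussian widths, times a power of $\log d$;
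\item we show that once $k\gtrsim d\log d$, no curator beats $\Lambda_k$ by more than a power of $\log d$, on any class.
\end{itemize}
The gap between the bounds does not grow with $k$, so the formula describes the whole passage to uniform convergence. Its two factors have simple meanings. If noise $\cN(0,\Sigma)$ is added to the data, the first is the damage done to $k$ fixed answers. The second bounds the overfitting available to someone who sees the noisy data.

\paragraph{Related work}
Most known lower bounds concern the worst query class. For bounded queries on an i.i.d.\ sample they go back to \citet{HU} and \citet{SU}. Stronger bounds hold for curators that must prevent overfitting, or be accurate on both the sample and the population \citep{NSSSU,LT}. Our loss is of this kind. The distinction matters: \citet{GLL} recently obtained better rates by giving up accuracy on the sample. We make no claim about that relaxed problem.

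Class-by-class characterizations are familiar in differential privacy \citep{HT,ENU}. The closest is due to \citet{NT}. They answer adaptive linear queries privately with error governed by a factorization norm, and deduce an upper bound for adaptive data analysis. Such a norm measures what is leaked, whether or not the class can exploit the leak. Its Gaussian analogue, $\inf_\Sigma\max_t\|\Sigma^{1/2}t\|(\tr\Sigma^{-1})^{1/2}$, equals $\sqrt d$ for $d$ independent queries of unit variance, whose risk is $O(\log d)$. To our knowledge, no lower bound on overfitting that is nearly tight for each class was known.

Several ingredients are borrowed. Our curators use lazy updates as in \citet{HR} and \citet{GRU}. The hierarchy in Section~\ref{sec:upper}, in which each level corrects the one below, follows \citet{GLL} and resembles the layers of \citet{NT}. We analyze it by counting transcripts, as in \citet{DFHb}. For $k=1$, the quantity $\Lambda_k$ is a case of the factorization parameter that \citet{DNTT} introduced for vector balancing, and our duality argument follows their use of $K$-convexity. Integration by parts is a standard tool in fingerprinting arguments \citep{DSSUV}.

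\section{A Minimax Framework}\label{sec:setup}
We use the game of \citet{WLF} between a curator, called the player, and an adversary.
\begin{enumerate}
\item The player receives $X\sim\cN(\mu,I_d)$. The adversary knows $\mu\in\R^d$ and the player's protocol, but not $X$. The player does not know $\mu$.
\item In round $i$ the adversary picks $T_i\in\cT$, using the earlier queries and answers.
\item The player releases a number $A_i$, computed in any way from $X$, the queries so far and private coins.
\item The game ends after $k$ rounds.
\end{enumerate}

\subsection{Notation, terminology, and assumptions}
The class $\cT\subset\R^d$ is compact, symmetric about the origin, and spans $\R^d$. It need not be convex. A query $t$ has sample value $\phi_t=\ip tX$ and population value $\mu_t=\ip t\mu$. Thus $\mathrm{Cov}(\phi_s,\phi_t)=\ip st$, and every covariance function of rank $d$ has such a representation. We put $Z=X-\mu$.

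Throughout, $g$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean or operator norm. For a compact set $U$, let $\|\cdot\|_U$ be the gauge of $\conv(\pm U)$, and let
\[
w(U)=\E\max_{u\in U}|\ip ug|,\qquad w_k(U)=\max_{S\subset U,\ |S|\le k}w(S).
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only such constants.

\subsection{Problem Setup}
We charge the player for a wrong answer, and also for letting an overfitting query be selected:
\[
\loss_i=(A_i-\mu_{T_i})^2+(\phi_{T_i}-\mu_{T_i})^2 .
\]
Up to constants, this asks for accuracy on both the population and the sample. The minimax risks are
\[
F_k(\cT)=\inf_{\text{player}}\ \sup_{\mu,\,\text{adversary}}\ \max_{i\le k}\E\,\loss_i,\qquad
\bar F_k(\cT)=\inf_{\text{player}}\ \sup_{\mu,\,\text{adversary}}\ \E\max_{i\le k}\loss_i .
\]
Since $F_k\le\bar F_k$, we prove lower bounds for $F_k$ and upper bounds for $\bar F_k$. They are stated in terms of
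\[
\Lambda_k(\cT)=\inf_{\Sigma\succ0}\ w_k(\Sigma^{1/2}\cT)\,w(\Sigma^{-1/2}\cT).
\]

\citet{WLF} charge only the first term of the loss, but they allow fewer players. Theirs release $A_i=\phi_{T_i}+\xi_i$, where the conditional law of $\xi_i$ is declared before $T_i$ is chosen. We call these \emph{declared-noise players}. For them, the two losses give the same worst-case value of $\max_i\E$ within a factor of $3$. Indeed, multiplying the $i$th query by a fresh random sign makes the expected squared error $\E\ip{T_i}Z^2+\E\xi_i^2$, while $\loss_i\le3(\ip{T_i}Z^2+\xi_i^2)$. Our lower bounds therefore hold in their model too.

\section{Results}
We start with the Euclidean ball, where the bounds match up to constants. We then give the upper and lower bounds for a general class.

\subsection{The Euclidean Ball}
The linear example of \citet{WLF}, with independent features, is the ball of radius $\sigma/\sqrt n$. Risks scale with the squared radius, so we take the unit ball $B_2^d$.

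\begin{theorem}[linear queries]\label{thm:ball}
(a) For all $k\ge d$,
\[
F_k(B_2^d)\asymp\bar F_k(B_2^d)\asymp\min\Big\{\sqrt{d\log(2k/d)},\ d\Big\}.
\]
(b) If only declared-noise players are allowed and $k>d$, then $F_k(B_2^d)\asymp\min\{\sqrt k,d\}$.
\end{theorem}

\begin{proof}[Proof sketch]
The player answers from a noisy copy of $X$, and corrects the copy when a randomized test detects an error. There are $O(d/\log(2k/d))$ corrections on average, which bounds the Fisher information released. The adversary cuts $\R^d$ into blocks of dimension about $\log(2k/d)$ and probes a net in each block. She finds a slightly overfitting direction in every block and adds these up. The full proof is in Appendix~\ref{app:ball}.
\end{proof}

\begin{remark}[The conjecture]
By part (b), the conjectured slowdown at $k=d$ is false for declared-noise players. By part (a), it is true once that restriction is lifted, and the uniform convergence rate $d$ is reached exactly when $\log k\gtrsim d$. The player in (a) still only adds noise, computed from the queries and private coins. The new freedom it uses is to see the current query.
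\end{remark}

\subsection{General Query Classes: Upper Bound}\label{sec:upper}
\begin{theorem}[upper bound]\label{thm:upper}
For every $\cT$ and every $k\ge\max\{d,2\}$,
\[
\bar F_k(\cT)\le C\log^{3/2}(2d)\,\Lambda_k(\cT).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The player makes about $\log d$ copies of $X$ with independent $\cN(0,\Sigma)$ noise, and never looks at $X$ again. This bounds the overfitting. The remaining danger is that the adversary learns the noise and asks a query aligned with it. So the player answers from the first copy, corrects it toward the second, corrects the second toward the third, and so on. The bound on the number of corrections halves at each level. With high probability the last copy never affects the queries, and it certifies all the answers. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Minimax Lower Bound}
\begin{theorem}[minimax lower bound]\label{thm:lower}
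For every $\cT$ and every $k\ge Cd\log(2d)$,
\[
F_k(\cT)\ge\frac{c\,\Lambda_k(\cT)}{\log^{9/2}(2d)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
At the optimal $\Sigma$, the two widths have a common subgradient. From it we obtain two correlated Gaussian vectors. One typically lies in a multiple of the convex hull of a small set $S\subset\cT$, and the other in a multiple of $\conv\cT$. The adversary asks random queries from $S$. The player's errors need not be Gaussian, but accuracy confines them to a convex set of small width. The adversary strips off most of the error by a projection and turns what remains into a query. Integration by parts shows that this query has bias about $\Lambda_k/\alpha$ when the answers have error $\alpha$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Sharpness]
Some condition relating $k$ to $d$ is needed. The ball has $\Lambda_k\gtrsim\sqrt d$ for all $k$, whereas $F_k\lesssim\sqrt k$. Some logarithmic gap is also needed. For the ball with $k\asymp d\log d$, we have $\Lambda_k\asymp\sqrt{d\log d}$ by \eqref{eq:gm} below, and $F_k\asymp\sqrt{d\log\log d}$.
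\end{remark}

\begin{remark}[One adaptive step suffices]
Every adversary used in the proof asks non-adaptive queries followed by one adaptive query. \citet{WLF} observed that this is as harmful as full adaptivity for their rich classes. Up to powers of $\log d$, the same holds for every class once $k\ge Cd\log(2d)$.
\end{remark}

\section{Discussion}
\paragraph{A geometric mean law.}
Against non-adaptive queries, $\bar F_k$ is of order $w_k(\cT)^2$. Uniform convergence gives $w(\cT)^2$. Taking $\Sigma=I$ shows that $\Lambda_k$ is at most the geometric mean of the two. Suppose now that the orthogonal symmetries of $\cT$ have no nontrivial invariant subspace. Then
\begin{equation}\label{eq:gm}
\Lambda_k(\cT)=w_k(\cT)\,w(\cT).
\end{equation}
To see this, let $H\succ0$. The average of $O^\top HO$ over the symmetry group is $(\tr H/d)I$. By convexity, $w_k(H\cT)\ge(\tr H/d)\,w_k(\cT)$, and likewise for $w$. Finally $\tr\Sigma^{1/2}\cdot\tr\Sigma^{-1/2}\ge d^2$.

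\begin{example}[Sparse and low-rank queries]
For the $s$-sparse unit vectors, put $D=s\log(ed/s)$. For the $p\times p$ matrices of rank one and unit norm, put $D=p$. In both cases \eqref{eq:gm} and the usual width estimates give $\Lambda_k\asymp\sqrt{D\min\{\log k,D\}}$ for $k\ge2$. Uniform convergence gives $D$.
\end{example}

\begin{example}[Kernel classes]
Let $\cT=\Gamma^{1/2}B_2^d$, as for the unit ball of a kernel space with covariance operator $\Gamma$. Uniform convergence gives $\tr\Gamma$, while
\[
\|\Gamma\|_F\lesssim\Lambda_k(\cT)\lesssim\|\Gamma\|_F\sqrt{\log(2k)}.
\]
The upper bound takes $\Sigma=\Gamma^{-1}$. The lower bound follows from $\|\Gamma\|_F\le\|\Sigma^{1/2}\Gamma^{1/2}\|\,\|\Sigma^{-1/2}\Gamma^{1/2}\|_F$. If $\Gamma$ has eigenvalues $i^{-1/2}$ and $k$ is polynomial in $d$, the risk is polylogarithmic. In contrast, $\tr\Gamma\asymp\sqrt d$ and $w_k(\cT)w(\cT)\gtrsim d^{1/4}$, so the optimization over $\Sigma$ is essential.
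\end{example}

\paragraph{Richness and discrepancy.}
We have $\Lambda_1\le\Lambda_k\lesssim\sqrt{\log(2k)}\,\Lambda_1$. \citet{DNTT} show that $\Lambda_1$ agrees, up to powers of $\log d$, with the vector balancing constant
\[
\sup_m\ \sup_{t_1,\dots,t_m\in\conv\cT}\ \min_{\epsilon\in\{\pm1\}^m}\ \max_{t\in\cT}\Big|\sum_i\epsilon_i\,\mathrm{Cov}(\phi_{t_i},\phi_t)\Big| .
\]
So for polynomially many queries in our range, the right measure of richness is the hereditary discrepancy of the covariance function.

\section{Conclusion}
We determined the minimax risk of answering adaptive queries without overfitting, up to powers of $\log d$, for every Gaussian class with known covariance and all $k\gtrsim d\log d$. For the ball we found its exact order. The main case left open is a general class with $k\ll d$. It would also be useful to compute a good $\Sigma$ efficiently, and to treat non-Gaussian data.

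\appendix
\section{Technical proofs}
The standard results (F1)--(F6) used below are stated in Appendix~\ref{app:facts}. Both upper bounds use
\begin{equation}\label{eq:split}
\loss_i\le2(A_i-\phi_{T_i})^2+3\ip{T_i}Z^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
\paragraph{Upper bound in (a).}
Exact answers have risk at most $2d$. So let $\kappa=\log(8k/d)>2$, and assume $\kappa\le d$. Put $\alpha^2=\sqrt{d\kappa}$, $s^2=\alpha^2/\kappa$, and
\[
\vartheta(x)=\frac\pi2\min\big\{1,\ e^{\kappa(x-2\alpha)/(2\alpha)}\big\},\qquad p(x)=\sin^2\vartheta(x).
\]
Then $p$ is continuously differentiable and equals $1$ on $[2\alpha,\infty)$. Since $\frac2\pi\vartheta\le\sin\vartheta\le\vartheta$, for $x<2\alpha$ we have
\begin{equation}\label{eq:p}
\frac{p'(x)^2}{p(x)(1-p(x))}=\frac{\kappa^2\vartheta(x)^2}{\alpha^2}\le\frac{3\kappa^2}{\alpha^2}\,p(x),
\qquad p(x)(\alpha-x)\le\frac{\alpha e^{-\kappa}}\kappa .
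\end{equation}

The player keeps a vector $Y$, initially $X+sG$ with $G\sim\cN(0,I_d)$. A \emph{test} of a vector $u$ fires with probability $p(\ip u{X-Y})$, and if it fires, $Y$ is replaced by $Y+\alpha u$. In round $i$ the player tests $T_i$ and then $-T_i$, restarting the pair whenever a test fires. Once neither fires, it releases $A_i=\ip{T_i}Y$. Hence $|A_i-\phi_{T_i}|\le2\alpha$.

Let $N$ be the total number of firings. There are at most $2(k+N)$ tests. With $x=\ip u{X-Y}$, a firing changes $\|X-Y\|^2$ by at most $-\alpha^2+2\alpha(\alpha-x)$. Summing the expected changes and using \eqref{eq:p},
\[
\alpha^2\,\E N\le s^2d+\frac{4\alpha^2e^{-\kappa}}\kappa(k+\E N),\qquad\text{so}\qquad \E N\le\frac{2d}\kappa .
\]
To justify the rearrangement, apply it to the game stopped after a fixed number of tests, and let that number grow. In particular the game ends almost surely.

Let $H$ consist of the adversary's coins, the initial $Y$ and all test outcomes. For fixed $\mu$ it determines the queries. Let $\mathcal L(z)$ be its likelihood when $Z=z$. This is a Gaussian factor times finitely many factors $p$ or $1-p$, so $\sqrt{\mathcal L}$ is Lipschitz. The score $\nabla\log\mathcal L(Z)$ is $G/s$ plus one martingale difference for each test. By \eqref{eq:p},
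\[
\E\|\nabla\log\mathcal L(Z)\|^2\le\frac d{s^2}+\frac{3\kappa^2}{\alpha^2}\,\E N\le\frac{7d\kappa}{\alpha^2}.
\]
Applying (F3) to the law of $Z$ given $H$, we get $\E\max_i\ip{T_i}Z^2\le14d\kappa/\alpha^2+4\log(2k)$. Since $\log k\le\kappa+\log d\lesssim\sqrt{d\kappa}$, inequality \eqref{eq:split} gives $\bar F_k\lesssim\sqrt{d\kappa}$.

\paragraph{Lower bound in (a).}
Say that a player is \emph{$\alpha$-good} if $\max_i\E\,\loss_i\le\alpha^2$ for every $\mu$ and every adversary. The next two lemmas apply to any class. Their proofs are deferred.

\begin{lemma}\label{lem:median}
Let the player be $\alpha$-good and let $S\subset\cT$ be finite. Suppose that in $\lceil C|S|\log(2|S|)\rceil$ consecutive rounds the adversary asks independent uniform elements of $S$. Let $\hat a_s$ be a median of the answers to $s$ in these rounds, or $0$ if there are none. Then for every $\mu$,
\[
\P\Big(\max_{s\in S}|\hat a_s-\mu_s|>C\alpha\Big)\le\frac1{10}.
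\]
\end{lemma}

\begin{lemma}\label{lem:attack}
Let $S\subset\R^d$ be finite, and let $K\subset\R^d$ be compact, convex and symmetric. Let $\theta>0$ and $B,B'\in\R^{d\times j}$ satisfy
\begin{equation}\label{eq:cert}
B^\top B'=\theta I_j,\qquad \E\|Bg\|_S\le1,\qquad \E\|B'g\|_K\le1 .
\end{equation}
Let $(\hat a_s)_{s\in S}$ be computed from $X$ and independent coins by a rule not involving $\mu$. Suppose $\P(\max_s|\hat a_s-\mu_s|>a)\le1/10$ for every $\mu$. Then from $\hat a$, $\mu$ and fresh coins one can compute $W\in K$ such that, for $\mu\sim\cN(0,\beta I_d)$,
\[
\liminf_{\beta\to\infty}\ \E\ip WZ\ge c\,\theta j^2/a .
\]
\end{lemma}

If all queries so far are non-adaptive, the medians of Lemma~\ref{lem:median} are computed without $\mu$, so Lemma~\ref{lem:attack} applies to them. An adversary who holds $W\in\conv\cT$ and has a round left can ask a random element of $\cT$ with mean $W$. The guarantee of an $\alpha$-good player also holds on average over $\mu$. Therefore
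\begin{equation}\label{eq:final}
\E\ip WZ\le\alpha .
\end{equation}

Take $m$ orthogonal subspaces of dimension $j$, where $mj\le d$. In each, let $K$ be the unit ball and $S$ a $\frac12$-net of the sphere with at most $5^j$ points. Then $\|x\|_S\le2\|x\|$ on that subspace. If $\iota$ is an isometry from $\R^j$ onto it, \eqref{eq:cert} holds with $B=\iota/(2\sqrt j)$, $B'=\iota/\sqrt j$ and $\theta=1/(2j)$.

Lemma~\ref{lem:median} takes at most $C_1^j$ rounds per subspace, for an absolute constant $C_1\ge2$. If $mC_1^j\le k-1$, Lemma~\ref{lem:attack} gives orthogonal vectors $W_1,\dots,W_m$ of norm at most $1$. Applying \eqref{eq:final} to $W=m^{-1/2}\sum_bW_b$ yields $\alpha^2\gtrsim j\sqrt m$.

If $k-1\ge C_1d$, choose $j=\min\{d,\lfloor\log_{C_1}((k-1)/d)\rfloor\}$ and $m=\lfloor d/j\rfloor$. Then $\alpha^2\gtrsim\sqrt{dj}$, as required. Otherwise $\log(2k/d)\asymp1$, and we choose $j=1$ and $m=\lfloor(k-1)/C_1\rfloor$. A fixed unit query shows that $\alpha^2\ge1$, so $\alpha^2\gtrsim\max\{1,\sqrt m\}\gtrsim\sqrt d$.

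\paragraph{Part (b).}
Exact answers give $2d$. With independent $\cN(0,s^2)$ noise, the score has second moment at most $k/s^2$. By (F3) for a single query, $\E\,\loss_i\lesssim s^2+k/s^2+1$, which is $O(\sqrt k)$ for $s^2=\sqrt k$.

Conversely, take an $\alpha$-good declared-noise player. Ask each coordinate vector $e_h$ exactly $r=\lfloor(k-1)/d\rfloor$ times, each time with a fresh random sign $\epsilon_i$. Let $\hat a_h$ be the average of $\epsilon_iA_i$ over these rounds. The variables $\epsilon_i\xi_i$ are martingale differences, and $\E\xi_i^2\le2\alpha^2$. Hence $\E(\hat a_h-\mu_h)^2\lesssim1+\alpha^2/r$.

Apply Lemma~\ref{lem:attack} to each coordinate, with $j=1$ and $a^2=C(1+\alpha^2/r)$, and combine the $d$ vectors as above. This gives $\alpha^2(1+\alpha^2/r)\gtrsim d$. So $\alpha^2\gtrsim\min\{d,\sqrt{rd}\}\asymp\min\{d,\sqrt k\}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
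Fix $\Sigma\succ0$ and put $U=\Sigma^{1/2}\cT$. By (F2), there is a net of at most $k$ points of $U$ with covering radius $r=Cw_k(U)/\sqrt{\log k}$. Using a fixed rule, write
\[
\Sigma^{1/2}T_i=\pi_i+ru_i,\qquad \pi_i\text{ in the net},\quad\|u_i\|\le1 .
\]

\paragraph{The player.}
Let $L=1+\lceil\log_2d\rceil$ and $\tau^2=64\log(3k)$. Draw independent standard Gaussian vectors $G_0,\dots,G_L$. For $0\le\ell<L$, \emph{link} $\ell$ holds $D_\ell=G_{\ell+1}-G_\ell$ and a vector $v_\ell$, initially $0$. In round $i$, each link in turn repeats the update
\[
v_\ell\leftarrow v_\ell+\tau\,\mathrm{sign}\big(\ip{u_i}{D_\ell-v_\ell}\big)\,u_i
\]
as long as $|\ip{u_i}{D_\ell-v_\ell}|>\tau$. The player then releases
\[
A_i=\phi_{T_i}+\ip{\Sigma^{1/2}T_i}{G_0}+r\sum_{\ell<L}\ip{u_i}{v_\ell}.
\]
Each update increases $\Phi_\ell(v_\ell)$ by at least $\tau^2/2$, where
\[
\Phi_\ell(v)=\ip v{D_\ell}-\tfrac12\|v\|^2\le\tfrac12\|D_\ell\|^2 .
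\]
So the loops terminate. Telescoping gives
\begin{equation}\label{eq:tele}
|A_i-\phi_{T_i}|\le|\ip{\pi_i}{G_0}|+r|\ip{u_i}{G_L}|+rL\tau .
\end{equation}

\paragraph{The last link is almost never updated.}
Let $N_\ell=2^{L-1-\ell}$. Let $\mathcal B_\ell$ be the event that link $\ell$ makes its $N_\ell$th update before any other link $\ell'$ has made $N_{\ell'}$ updates.

On $\mathcal B_0$ we have $\|D_0\|^2\ge N_0\tau^2$. Since $\E e^{\|D_0\|^2/8}=2^{d/2}$ and $N_0\ge d$, it follows that $\P(\mathcal B_0)\le(3k)^{-7N_0}$.

Now let $\ell\ge1$. Condition on $X$, the adversary's coins, and all the $G$'s except $G_\ell$ and $G_{\ell+1}$. These two vectors affect the game only through the updates of links $\ell-1$, $\ell$ and, if it exists, $\ell+1$. Record each update of these links by its round and sign, up to the moment when $\mathcal B_\ell$ occurs. From the three records we can replay the game up to that moment, without knowing $G_\ell$ or $G_{\ell+1}$, and recover $v_\ell$.

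There are at most $(2k+1)^N$ records of length at most $N$. So on $\mathcal B_\ell$, the vector $v_\ell$ at that moment belongs to a list of at most $(3k)^{3.5N_\ell}$ vectors that is independent of $D_\ell$. It also satisfies $\Phi_\ell(v_\ell)\ge N_\ell\tau^2/2$. For fixed $v$ we have $\E e^{\Phi_\ell(v)/2}=1$, because $D_\ell\sim\cN(0,2I)$. Hence
\[
\P(\mathcal B_\ell)\le(3k)^{3.5N_\ell}e^{-N_\ell\tau^2/4}\le(3k)^{-7N_\ell}.
\]
Thus $\mathcal B=\bigcup_\ell\mathcal B_\ell$ has probability at most $2(3k)^{-7}$.

Since $N_{L-1}=1$, link $L-1$ is never updated outside $\mathcal B$. The queries then coincide with those of the game in which this link is switched off, and that game does not use $G_L$. By Cauchy--Schwarz and $k\ge d$,
\[
\E\max_i\ip{u_i}{G_L}^2\le C\log(2k)+\E\big[\|G_L\|^2\,\mathbf 1_{\mathcal B}\big]\lesssim\log k .
\]
Together with \eqref{eq:tele} and (F1), this gives
\begin{equation}\label{eq:acc}
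\E\max_i(A_i-\phi_{T_i})^2\lesssim L^2\,w_k(\Sigma^{1/2}\cT)^2 .
\end{equation}

\paragraph{Overfitting.}
Put $Y_\ell=X+\Sigma^{1/2}G_\ell$ and $Y=(Y_0,\dots,Y_L)$. Then $D_\ell=\Sigma^{-1/2}(Y_{\ell+1}-Y_\ell)$, and the first two terms of $A_i$ add up to $\ip{T_i}{Y_0}$. So for fixed $\mu$, the queries are functions of $Y$ and the adversary's coins.

Write $Z=\E[Z\mid Y]+Z'$. The first term is centered Gaussian with covariance
\[
\big(I+\Sigma/(L+1)\big)^{-1}\preceq(L+1)\Sigma^{-1}.
\]
The second is independent of the queries, and has covariance $(I+(L+1)\Sigma^{-1})^{-1}\preceq\Sigma$. We bound the first term uniformly over $\cT$, and the second conditionally on the queries. By (F1),
\begin{equation}\label{eq:over}
\E\max_i\ip{T_i}Z^2\lesssim L\,w(\Sigma^{-1/2}\cT)^2+w_k(\Sigma^{1/2}\cT)^2 .
\end{equation}
By \eqref{eq:split}, \eqref{eq:acc} and \eqref{eq:over},
\[
\bar F_k\lesssim L^2\,w_k(\Sigma^{1/2}\cT)^2+L\,w(\Sigma^{-1/2}\cT)^2 .
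\]
Rescale $\Sigma$ to make the two terms equal, and then take the infimum over $\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The link between $\Lambda$ and the attack is the following duality statement.

\begin{lemma}\label{lem:dual}
For every $m\ge1$ there is a set $S\subset\cT$ with $|S|\le Cdm$, and there are $j,\theta,B,B'$ satisfying \eqref{eq:cert} with $K=\conv\cT$, such that
\[
\theta j^2\ge c\,\Lambda_m(\cT)/\log^4(2d).
\]
\end{lemma}

Let $C_2$ be a large absolute constant. Take $m=2$ if $k\le(C_2d)^4$, and $m=\lfloor k^{1/4}\rfloor$ otherwise. In the first case $|S|\le2Cd$, and in the second $|S|\le(C/C_2)\sqrt k$. Under the hypothesis on $k$, Lemma~\ref{lem:median} takes at most $k-1$ rounds in either case. Lemma~\ref{lem:attack} and \eqref{eq:final} then show that every $\alpha$-good player has
\[
\alpha^2\gtrsim\theta j^2\gtrsim\Lambda_m(\cT)/\log^4(2d).
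\]
In both cases $\log k/\log m\lesssim\log(2d)$. By (F2), $\Lambda_k\lesssim\sqrt{\log(2d)}\,\Lambda_m$, which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:median}}
Fix $\mu$. Let $N$ be the number of rounds used, $b=N/|S|$ and $a=C\alpha$. For each of these rounds, let $H_i$ be the earlier queries and answers, and put
\[
p_i=\max_{s\in S}\P\big(|A_i-\mu_s|>a\ \big|\ H_i,\ T_i=s\big).
\]
Another adversary could behave in the same way before round $i$ and then ask the maximizing $s$. The player is $\alpha$-good against her too, so $\E p_i\le\alpha^2/a^2$. Hence $\sum_ip_i\le N/16$, except with probability $16\alpha^2/a^2$.

Let $n_s$ count the rounds in which $s$ is asked, and $n_s'$ those among them with error above $a$. Given $H_i$, round $i$ contributes to $n'_s$ with probability at most $p_i/|S|$. By the exponential supermartingale,
\[
\E\exp\Big(n_s'-\frac{e-1}{|S|}\sum_ip_i\Big)\le1 .
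\]
So the event $\{n_s'\ge b/4,\ \sum_ip_i\le N/16\}$ has probability at most $e^{-b/8}$. Also $\P(n_s\le b/2)\le e^{-b/8}$ by Chernoff's bound.

Outside these events, more than half of the answers to each $s$ are within $a$ of $\mu_s$, and hence so is their median. The total failure probability is at most $16\alpha^2/a^2+2|S|e^{-b/8}$. This is below $1/10$ for large $C$. \qed

\subsection{Proof of Lemma~\ref{lem:attack}}
\paragraph{The construction.}
Let $\hat\mu$ be the least-norm minimizer of $\nu\mapsto\max_s|\hat a_s-\ip s\nu|$. With probability at least $9/10$, $\max_s|\ip s{\hat\mu-\mu}|\le2a$. Put $r=j/(200a)$, and define two subsets of $\R^j$:
\[
\mathcal E=\Big\{rB^\top\nu:\ \max_{s\in S}|\ip s\nu|\le2a\Big\},\qquad
\mathcal C=\{x:\ \|B'x\|_K\le300\}.
\]
Both are closed, convex and symmetric. By the bipolar theorem,
\[
w(\mathcal E)=2ar\,\E\|Bg\|_S\le j/100 .
\]
The set $\mathcal C$ is bounded because $B'$ is injective, and $\P(g\notin\mathcal C)\le1/300$ by Markov's inequality.

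Write $\Pi$ for the nearest-point projection, and let
\[
f(y)=\Pi_{\mathcal C}(y-\Pi_{\mathcal E}y).
\]
This map is bounded. It is $1$-Lipschitz, since $\Pi_{\mathcal C}$ and $I-\Pi_{\mathcal E}$ are. With a fresh $g$, set
\[
\zeta=rB^\top(\hat\mu-\mu),\qquad W=\tfrac1{300}B'f(\zeta+g)\in K .
\]
Note that $\P(\zeta\in\mathcal E)\ge9/10$. The map $\bar f(z)=\E f(z+g)$ is smooth and bounded, with bounded derivative. Gaussian integration by parts gives $\operatorname{div}\bar f(z)=\E\ip{f(z+g)}g$.

\paragraph{The divergence is large.}
We always have $\ip{\Pi_{\mathcal C}g}g\ge0$, and $\E\|g\|^4\le3j^2$. Therefore
\[
\E\ip{\Pi_{\mathcal C}g}g\ge j-\E\big[\|g\|^2\,\mathbf 1_{g\notin\mathcal C}\big]\ge0.9j .
\]
Fix $z\in\mathcal E$ and let $\delta=\Pi_{\mathcal E}(z+g)-z$. The optimality condition for the projection gives $\|\delta\|^2\le\ip g\delta$. So $\E\|\delta\|^2\le w(\mathcal E)\le j/100$. Since $f(z+g)=\Pi_{\mathcal C}(g-\delta)$,
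\[
\operatorname{div}\bar f(z)\ge0.9j-\E\big[\|\delta\|\,\|g\|\big]\ge0.8j .
\]
For every other $z$, the Lipschitz bound gives $\operatorname{div}\bar f(z)\ge-j$. Hence $\E\operatorname{div}\bar f(\zeta)\ge j/2$.

\paragraph{Divergence is bias.}
Under the prior, $Z=X/(1+\beta)+Z'$, where $Z'\sim\cN(0,\frac\beta{1+\beta}I)$ is independent of $X$ and of all coins. In particular it is independent of $(X,\hat\mu)$. Also
\[
\zeta=rB^\top\Big(\hat\mu-\frac{\beta X}{1+\beta}\Big)+rB^\top Z' .
\]
Integrate by parts in $Z'$, conditionally on $(X,\hat\mu)$. Since $B^\top B'=\theta I$,
\[
\E\ip{B'\bar f(\zeta)}{Z'}=\frac{\beta r}{1+\beta}\,\E\tr\big(B'\,\nabla\bar f(\zeta)\,B^\top\big)
=\frac{\beta r\theta}{1+\beta}\,\E\operatorname{div}\bar f(\zeta).
\]
Finally $|\E\ip WX|/(1+\beta)\le w(K)/\sqrt{1+\beta}\to0$. It follows that
\[
\liminf_{\beta\to\infty}\E\ip WZ\ge\frac{r\theta j}{600}=\frac{\theta j^2}{120000\,a},
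\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
\paragraph{Gradients of the width.}
For a compact $Q\subset\R^d$, let $q(g)$ be the maximizer of $\ip qg$ over $\conv(\pm Q)$. It is almost surely unique. Put $M_Q=\E[q(g)g^\top]$. By dominated convergence, the convex function $H\mapsto w(HQ)$ is differentiable at $I$, with derivative $\Delta\mapsto\tr(\Delta M_Q)$.

For every orthogonal $O$ we have $\tr(OM_Q)\le w(OQ)=w(Q)=\tr M_Q$. So the trace of $M_Q$ equals its nuclear norm, and $M_Q$ is symmetric positive semidefinite. By (F4),
\begin{equation}\label{eq:pisier}
\E\|M_Q\,g\|_Q\le\kappa:=C\log(2d).
\end{equation}

\paragraph{The optimality condition.}
Since $\cT$ spans $\R^d$, the sum $w_m(\Sigma^{1/2}\cT)+w(\Sigma^{-1/2}\cT)$ tends to infinity as $\|\Sigma\|+\|\Sigma^{-1}\|\to\infty$. Let $\Sigma$ be a minimizer, and put $U=\Sigma^{1/2}\cT$ and $V=\Sigma^{-1/2}\cT$. By polar decomposition and rotation invariance, for each symmetric $\Delta$ the function
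\[
\epsilon\mapsto w_m\big((I+\epsilon\Delta)^{-1}U\big)+w\big((I+\epsilon\Delta)V\big)
\]
has a local minimum at $0$.

Call $Q\subset U$ \emph{active} if $|Q|\le m$ and $w(Q)=w_m(U)$. By (F5), the subdifferential of $H\mapsto w_m(HU)$ at $I$ is the compact set $\mathcal M=\conv\{M_Q:Q\text{ active}\}$. The right derivative at $\epsilon=0$ is nonnegative, so
\[
\tr(\Delta M_V)\ge\min_{M'\in\mathcal M}\tr(\Delta M')\qquad\text{for all symmetric }\Delta .
\]
By separation, $M:=M_V$ belongs to $\mathcal M$. Taking traces, $\rho:=\tr M=w(V)=w_m(U)$, and hence $\rho^2\ge\Lambda_m(\cT)$.

\paragraph{Few queries suffice.}
By (F6), there are at most $Cd$ active sets $Q_a$ and weights $y_a\ge0$ such that
\[
M\preceq\hat M:=\sum_ay_aM_{Q_a}\preceq2M .
\]
Each $M_{Q_a}$ has trace $\rho$, so $\sum_ay_a\le2$. Let $Q=\bigcup_aQ_a$ and $S=\Sigma^{-1/2}Q\subset\cT$. Then $|S|\le Cdm$. By \eqref{eq:pisier},
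\begin{equation}\label{eq:clouds}
\E\|\Sigma^{-1/2}\hat Mg\|_S\le2\kappa,\qquad \E\|\Sigma^{1/2}Mg\|_{\cT}\le\kappa .
\end{equation}

\paragraph{The matrices.}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$. They sum to $\rho$, so some $j$ has $j\lambda_j\ge\rho/(1+\log d)$. Let the columns of $P\in\R^{d\times j}$ be the first $j$ orthonormal eigenvectors, and put
\[
J=P^\top\hat MMP=(P^\top\hat MP)\,\mathrm{diag}(\lambda_1,\dots,\lambda_j).
\]
Both factors are symmetric and at least $\lambda_jI$, so $\|\lambda_j^2J^{-1}\|\le1$. Define
\[
B=\frac1{2\kappa}\Sigma^{-1/2}\hat MP,\qquad B'=\frac{\lambda_j^2}\kappa\,\Sigma^{1/2}MPJ^{-1}.
\]
The matrices $P$ and $\lambda_j^2PJ^{-1}$ are contractions. So \eqref{eq:clouds} and (F1) give both inequalities in \eqref{eq:cert}. Finally $B^\top B'=\theta I_j$ with $\theta=\lambda_j^2/(2\kappa^2)$, and
\[
\theta j^2\ge\frac{\rho^2}{2\kappa^2(1+\log d)^2}\gtrsim\frac{\Lambda_m(\cT)}{\log^4(2d)},
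\]
as claimed. \qed

\section{Standard results used in the proofs}\label{app:facts}
\begin{itemize}
\item[(F1)] The expectation of a convex function of a centered Gaussian vector is monotone in the covariance. Also $\E\max_{u\in U}\ip ug^2\le Cw(U)^2$, by Gaussian concentration.

\item[(F2)] (Sudakov; see \citealp{Pi}.) Any $m\ge2$ points at pairwise distances at least $r$ have width at least $cr\sqrt{\log m}$. Hence every compact $U$ contains a net of at most $m$ points with covering radius $Cw_m(U)/\sqrt{\log m}$. Splitting each point into a net point and a remainder gives $w_k(U)\le Cw_m(U)\sqrt{\log k/\log m}$ for $k\ge m$.

\item[(F3)] \citep{Gr} Let $\gamma=\cN(0,I_d)$, and let the law $\nu$ have $\gamma$-density proportional to $\mathcal L$, with $\sqrt{\mathcal L}$ Lipschitz. Then $\mathrm{KL}(\nu\|\gamma)\le\frac12\E_\nu\|\nabla\log\mathcal L\|^2$. For $\|t\|\le1$ we have $\E_\gamma e^{\ip tZ^2/4}\le\sqrt2$. So the variational formula for relative entropy gives, for any $t_1,\dots,t_m\in B_2^d$,
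\[
\E_\nu\max_i\ip{t_i}Z^2\le2\,\E_\nu\|\nabla\log\mathcal L\|^2+4\log(2m).
\]

\item[(F4)] ($K$-convexity; \citealp[Chapter 2]{Pi}.) Let $q$ be a measurable map from $\R^d$ to the unit ball of a normed space $E$ of dimension at most $d$, and let $M=\E[q(g)g^\top]$. Then $\E\|Mg\|_E\le C\log(2d)$.

\item[(F5)] \citep[Section D.4.4]{HL} Let $f=\max_af_a$, where the $f_a$ are finite convex functions on a Euclidean space, $a$ ranges over a compact metric space, and $f_a(x)$ is continuous in $a$. Then $\partial f(x)$ is the convex hull of the union of the sets $\partial f_a(x)$ over those $a$ with $f_a(x)=f(x)$.

\item[(F6)] \citep{CHS} If $M=\sum_aM_a$ is a finite sum of positive semidefinite $d\times d$ matrices, then there are weights $y_a\ge0$, at most $Cd$ of them nonzero, such that $M\preceq\sum_ay_aM_a\preceq2M$.
\end{itemize}
\end{document}
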